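\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\Add}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wm}{w_{\max}}
\newcommand{\cC}{\mathcal{C}}

\title{\textsc{Weighted conformal prediction\\ with overlapping groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Weighted conformal prediction corrects for covariate shift by means of a likelihood ratio. When the ratio is estimated, the general coverage guarantees deteriorate in proportion to the estimation error. Bhattacharyya and Barber showed that the loss is far smaller if the shift is determined by disjoint groups, and asked whether disjointness can be dropped. We prove that it can for the overlapping groups defined by $d$ categorical attributes, when the likelihood ratio is a product of one unknown factor per attribute. We assume that the joint distribution of the attributes in the test population is known, and lies within a factor $B$ of a product distribution. For fixed $d$ and $B$, weights fitted by maximum likelihood on the calibration set lose at most a constant multiple of the largest weight, for any number of groups, even with one observation per group. For $n$ i.i.d.\ calibration points, a bounded likelihood ratio, and group probabilities at least $8\log n/n$, the loss is $O(1/n)$. For fixed $B$ and unrestricted $d$, the multiple of the largest weight is $n^{o(1)}$. The proof rests on a result of separate interest: multidimensional permanents have no zeros in a complex neighborhood of the tensors with entries in $[1,B]$, whose width depends only on $B$.
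\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction turns any fitted model into a prediction set for a response $Y\in\mathcal{Y}$ given features $X\in\mathcal{X}$, with a coverage guarantee that needs only exchangeability of the data \citep{vovk}. If the features have a different distribution at test time, the guarantee can be restored by weighting the calibration data with the likelihood ratio \citep{tibs}. That ratio usually has to be estimated, and the general theory then subtracts the $L^1$ error of the estimate from the coverage level \citep{lei}. With $K$ unknown parameters and $n$ observations, this error is typically of order $\sqrt{K/n}$.

\citet{gwcp} found a setting in which this accounting is much too pessimistic. If the population splits into $K$ disjoint groups, and only the group proportions change, then weights computed from the calibration set lose no more coverage than the weight of a single observation. For balanced groups this is of order $1/n$, with no factor of $K$. They left open whether the same can happen for other finite-dimensional models of the shift, in which the subpopulations are not disjoint.

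In this paper, each observation is classified by $d$ attributes, and so belongs to $d$ groups at once. Each of those groups multiplies its chance of being sampled by an unknown factor. For example, suppose that a registry lists the hospital and the week of every admission, while outcomes are collected for a sample of patients, at rates that vary by hospital and by week. With $200$ hospitals and $100$ weeks there are $300$ groups, each of which may be well represented in a sample of a few thousand. But there are $20{,}000$ hospital--week cells, and most of them are empty. The problem therefore cannot be reduced to the disjoint case by intersecting the groups.

Our contribution is to show that the guarantee for disjoint groups survives, up to a constant factor. We assume that the cell probabilities in the test population are known and are within a factor $B$ of independence. We fit the unknown factors by maximum likelihood on the calibration set, and use the resulting weights with no correction. For fixed $d$ and $B$, the coverage loss is then at most a constant times the largest weight, whatever the number and the sizes of the groups. If all groups are observed and the score has no atoms, the same bound applies to overcoverage.

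The proof for disjoint groups exchanges the test point with a calibration point from the same group. Here there is usually no calibration point to exchange with. Instead, we use the fact that, given the group sizes, the calibration set is a weighted random perfect matching in a $d$-partite hypergraph. We prove that the partition function of this matching, a multidimensional permanent, has no complex zeros near any tensor with entries in $[1,B]$. \citet{barv} proved this for matrices, and for $d\geq 3$ under a bound on $B$ that tends to $1$ as $d$ grows. Our zero-free region exists for every $B$, and its width does not depend on $d$.

\paragraph{Outline of paper.}
Section~\ref{sec:background} reviews earlier guarantees. Section~\ref{sec:setting} defines the model and the method. The main results are in Section~\ref{sec:fixed}, for fixed group sizes, and Section~\ref{sec:iid}, for i.i.d.\ sampling. Section~\ref{sec:discussion} discusses their limitations. The appendix proves the results on matchings and gives two counterexamples.

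\section{Background: conformal prediction with estimated weights}\label{sec:background}

\subsection{Split and weighted conformal prediction}

We work with split conformal prediction throughout. A score function $s:\mathcal{X}\times\mathcal{Y}\to\mathbb{R}$, such as an absolute residual, has been trained on separate data and is treated as fixed. From calibration points $(X_i,Y_i)$, $i\in[n]$, we compute scores $s_i=s(X_i,Y_i)$, choose a threshold $\widehat t$, and report
\begin{equation}\label{eq:set}
\widehat C_n(x)=\{y\in\mathcal{Y}: s(x,y)\leq \widehat t\,\}.
\end{equation}
The aim is to cover a test response $Y_{n+1}$ with probability $1-\alpha$, where $\alpha\in(0,1)$.

Suppose that the calibration data come from $P$ and the test point from $Q$, with the same law of $Y$ given $X$. The weighted method of \citet{tibs} takes for $\widehat t$ a quantile of the scores weighted by $w=\mathsf{d}Q_X/\mathsf{d}P_X$, and has coverage at least $1-\alpha$. If $w$ is replaced by an independent, normalized estimate $\widehat w$, then \citet{lei} give the lower bound
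\begin{equation}\label{eq:LC}
1-\alpha-\tfrac12\,\EE_{P}\big|\widehat w(X)-w(X)\big|.
\end{equation}
Recent finite-sample bounds, such as those of \citet{wang} for clipped weights and \citet{choi} for exponential tilts, also involve the error of the weights. The doubly robust method of \citet{yang} does better when the conditional law of the score can be estimated too. \citet{pour} develops limit theory for estimated weights.

\subsection{Disjoint groups}

Suppose that the shift only changes the proportions of $K$ disjoint groups, and that group $k$ has known test probability $q_k$ and contains $n_k$ calibration points. Group-weighted conformal prediction (GWCP) gives each of these points the weight $q_k/n_k$. \citet[Theorem 4.1]{gwcp} prove that its coverage is at least
\begin{equation}\label{eq:BB}
1-\alpha-\max_{k:n_k>0}\{q_k/n_k\}.
\end{equation}
\citet{macro} apply this approach to disjoint groups of class labels.

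\paragraph{Overlapping groups and linear classes of shifts.}
\citet{jung} and \citet{gibbs} obtain coverage conditionally on each of a family of overlapping groups. This protects against likelihood ratios that are \emph{sums} of group effects. The ratios considered here are \emph{products} of group effects. Their linear span contains every function of the cell, so applying the method of \citet{gibbs} to that span would require one parameter per cell.

\section{Problem setting: a shift driven by overlapping groups}\label{sec:setting}

Write $X=(X^0,X^1)$, where $X^0\in\cC=[K_1]\times\dots\times[K_d]$ records $d$ attributes and $X^1$ holds all other features. We call $c\in\cC$ a \emph{cell}. The \emph{group} $(j,k)$ consists of the cells with $c_j=k$, so there are $K=\sum_jK_j$ groups. The cell has distribution $p$ under $P$ and distribution $q$ under $Q$. Under both, $(X^1,Y)$ has the same arbitrary distribution $\Pi_c$ given $X^0=c$. The shift is
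\begin{equation}\label{eq:shift}
p(c)=q(c)\prod_{j=1}^d\theta_j(c_j),
\end{equation}
with unknown factors $\theta_j(k)>0$. This is a standard model for the difference between a sampled and a target population \citep{little}.

As in the main results of \citet{gwcp}, we take $q$ to be known. We also assume that the dependence between the attributes is bounded: for some positive functions $a_j$,
\begin{equation}\label{eq:B}
q(c)=g(c)\prod_{j=1}^d a_j(c_j),\qquad 1\leq g(c)\leq B.
\end{equation}
This condition places no upper bound on the number of groups, and allows their probabilities to be arbitrarily unequal. For $d=1$ it holds with $B=1$ whenever $q$ is positive. The method does not use the value of $B$.

\subsection{Margin-weighted conformal prediction (MWCP)}

Let $n_{jk}$ be the number of calibration points in group $(j,k)$. Define
\[
\cC_+=\{c\in\cC: n_{j c_j}>0\text{ for all }j\},\qquad q_+=\sum_{c\in\cC_+}q(c).
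\]
A cell belongs to $\cC_+$ as soon as each of its groups is observed, even if the cell itself is empty.

Let $\widehat p$ be the distribution on $\cC_+$ that has the form~\eqref{eq:shift} and gives probability $n_{jk}/n$ to every group. It exists and is unique, being the information projection of $q$ onto the distributions with these margins \citep{csiszar}. It is the maximum likelihood estimate of $p$, and can be computed by iterative proportional fitting \citep{deming}. The weights are
\begin{equation}\label{eq:weights}
w(c)=\frac{q(c)}{n\,\widehat p(c)},\qquad \wm=\max_{c\in\cC_+}w(c).
\end{equation}
The MWCP prediction set is~\eqref{eq:set} with
\begin{equation}\label{eq:method}
\widehat t=\textnormal{Quantile}_{1-\alpha}\left(q_+\sum_{i=1}^n\frac{w(X_i^0)}{\sum_{i'=1}^n w(X_{i'}^0)}\,\delta_{s_i}+(1-q_+)\,\delta_{+\infty}\right).
\end{equation}
For $d=1$ this is exactly GWCP.

\paragraph{Comparing to classical raking.}
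In survey practice, iterative proportional fitting is usually run in the other direction: the sample is reweighted until it has the margins of $q$. Here we reweight $q$ until it has the margins of the sample, and then invert the factors. The two constructions agree when $d=1$ and all groups are observed. For overlapping groups the direction matters, since classical raking can lose a constant amount of coverage (Proposition~\ref{prop:raking}).

\subsection{What prior results give in this setting}\label{sec:prior}

Take $d=2$ and $K_1=K_2=K/2$, with cell probabilities of comparable size. Each factor $\theta_j(k)$ is estimated with relative error about $\sqrt{K/n}$, so we should expect the loss in~\eqref{eq:LC} to be of that order. We could instead run GWCP on the $K^2/4$ cells. But GWCP returns all of $\mathcal{Y}$ if the empty cells have test probability above $\alpha$, and this is certain once $K\gg\sqrt n$.

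\section{MWCP with fixed group sizes}\label{sec:fixed}

We first treat the group sizes as fixed. Given integers $n_{jk}\geq0$ with $\sum_kn_{jk}=n$ for each $j$, the calibration set is drawn from $P^n$ conditionally on having these sizes. By~\eqref{eq:shift} and~\eqref{eq:B},
\begin{equation}\label{eq:fixed}
\PP\{X_1^0=c^1,\dots,X_n^0=c^n\}\ \propto\ \prod_{i=1}^n g(c^i)
\end{equation}
over the sequences of cells with the prescribed group sizes. Given the cells, the pairs $(X_i^1,Y_i)$ are independent, with laws $\Pi_{c^i}$.

The unknown factors $\theta_j$ have disappeared from~\eqref{eq:fixed}. In particular, the probability $\nu(c)=\PP\{X_1^0=c\}$ is known in principle, though it may be hard to compute. We call $q(c)/(n\nu(c))$ the \emph{conditional weights}.

\subsection{Theoretical guarantee}

Throughout, $C$ denotes a positive constant that depends only on $B$ and may change from line to line. For $n\geq3$, define
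\[
\kappa=\min\left\{d,\ \frac{\log n}{\log\log n}\right\}.
\]
Let $\mathrm{cov}_n$ be the probability that $Y_{n+1}\in\widehat C_n(X_{n+1})$, conditionally on the calibration set.

\begin{theorem}[Coverage under fixed group sizes]\label{thm:main}
Assume~\eqref{eq:B} and let $n\geq3$. Suppose that the calibration set follows~\eqref{eq:fixed}, and that the test point is drawn independently from $Q$. Set $\Delta=e^{C\kappa}\wm$. For any fixed score function and any $t>0$, MWCP satisfies
\[
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-\Delta,\qquad
\PP\{\mathrm{cov}_n<1-\alpha-\Delta-t\}\leq e^{-t^2/(Cn\wm^2)}.
\]
If the score has no atoms under $Q$, then also, with $\Delta'=\Delta+1-q_+$,
\[
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\leq1-\alpha+\Delta',\qquad
\PP\{\mathrm{cov}_n>1-\alpha+\Delta'+t\}\leq e^{-t^2/(Cn\wm^2)}.
\]
If the conditional weights are used in place of~\eqref{eq:weights}, and $\wm$ denotes their maximum, then all four bounds hold with $\Delta=C\kappa\wm$.
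\end{theorem}

For fixed $d$ and $B$, the loss is $O(\wm)$. This is the guarantee~\eqref{eq:BB} up to a constant, and the number of groups does not appear. For fixed $B$ and arbitrary $d$, the factor $e^{C\kappa}$ is at most $n^{C/\log\log n}$. The second bound in each display shows that coverage is not achieved merely by averaging very large and very small sets.

A useful special case is a quota sample that reproduces the margins of $q$. Then $\widehat p=q$, every weight is $1/n$, and MWCP uses the ordinary empirical quantile. For fixed $B$, the loss is $O(1/n)$ if $d$ is fixed, and at most $n^{-1+o(1)}$ for any $d$. This includes the case $K=dn$, in which each group contains a single observation.

\subsection{Two results on weighted random matchings}\label{sec:matchings}

A \emph{box} of side $m$ is a product $\Omega=\Omega_1\times\dots\times\Omega_d$ of sets of size $m$. In the proofs, $x$ and $y$ denote points of a box. A \emph{slice} is a set $\{x:x_j=a\}$. Two points are \emph{neighbors}, written $x\sim x'$, if they differ in exactly one coordinate. We write $\Omega^x=\prod_j(\Omega_j\setminus\{x_j\})$. The symbols $\av$ and $\|\cdot\|_r$ refer to the uniform distribution.

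A \emph{matching} is a sequence $(\xi_1,\dots,\xi_m)$ with exactly one point in every slice. A uniformly random matching is a discrete Latin hypercube sample \citep{mckay}. For $f:\Omega\to\mathbb{C}$, let $Z_\Omega(f)$ be the average of $\prod_if(\xi_i)$ over all matchings, with $Z_\Omega=1$ if $m=0$. This is the $d$-dimensional permanent of $f$, divided by $(m!)^{d-1}$. Expanding along any slice gives
\begin{equation}\label{eq:expand}
Z_\Omega(f)=\av\big[f(x)Z_{\Omega^x}(f)\,\big|\,x_j=a\big].
\end{equation}

Fix $g:\Omega\to[1,B]$. The \emph{weighted matching} is drawn with probability proportional to $\prod_ig(\xi_i)$. Each of its points has density
\[
\rho=gR,\qquad\text{where } R(x)=Z_{\Omega^x}(g)/Z_\Omega(g),
\]
and $\rho$ has average $1$ on every slice. Let $\rho_*=ge^{\Phi}$ be the unique function with average $1$ on every slice for which $\Phi$ is \emph{additive}, that is, a sum of functions of single coordinates.

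\begin{theorem}[The law of one point]\label{thm:marginal}
For every box of side $n\geq3$, every $d$, and every $g:\Omega\to[1,B]$,
\[
\av[\rho\log(\rho/\rho_*)]\leq e^{C\kappa}/n^2.
\]
\end{theorem}

The link between permanents and scaling is well known. \citet{bs} use scaling to approximate such partition functions within a polynomial factor for fixed $d$. For $d=2$, \citet{hlp} give an asymptotic expansion of the weighted matching on i.i.d.\ points. Theorem~\ref{thm:marginal} is a finite-sample bound that is uniform over tensors.

The second result uses the norm
\[
\|\phi\|_*=\max\left\{\max_{x\sim x'}|\phi(x)-\phi(x')|,\ \ \sup_{r\geq1}\frac{\log(er)}{r}\|\phi\|_r\right\}.
\]
A bound on this norm gives tails of Poisson type. Note that $\frac12\|\phi\|_*\leq\|\phi\|_\infty\leq(d+1)\|\phi\|_*$.

\begin{theorem}[A zero-free region for multidimensional permanents]\label{thm:zeros}
For every $B\geq1$ there is an $\varepsilon>0$ with the following property. For every box $\Omega$, of any side $m\geq1$ and any dimension $d$, every $g:\Omega\to[1,B]$, and every $h:\Omega\to\mathbb{C}$ with $\|h\|_\infty\leq\varepsilon$,
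\[
Z_\Omega(ge^h)\neq0.
\]
Moreover, let $L(\Omega)=\log\{Z_\Omega(ge^h)/Z_\Omega(g)\}$, using the branch that is continuous in $h$ and vanishes at $h=0$, and let $\ell(x)=L(\Omega^x)-L(\Omega)$. Then
\[
\|\ell\|_*\leq C\|h\|_\infty,\qquad |L(\Omega)|\leq Cm\|h\|_\infty.
\]
\end{theorem}

The closest earlier result is due to \citet[Theorems 1.2 and 3.4]{barv}. He proves nonvanishing in a complex neighborhood of the tensors with entries in $[1-\eta,1+\eta]$, for $\eta<\tan\frac{\pi}{4(d-1)}$. This covers every $B$ when $d=2$, but only $B<1+\sqrt2$ when $d=3$, and $B=1+O(1/d)$ in general. He remarks that he was unable to obtain the full tensor analogue of his approximation theorem for positive matrices. Theorem~\ref{thm:zeros} provides the zero-free region that his method requires for it.

Both theorems are proved in Appendix~\ref{app:proofs}.

\subsection{Proof of the coverage guarantee}

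We show that conditioning on one calibration point has little effect on the weighted empirical distribution function. This replaces the exchange argument for disjoint groups. The idea that an absence of zeros limits the effect of conditioning is familiar from spin systems \citep{clv}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--5 we assume that every $n_{jk}$ is positive, and we replace $1-\alpha$ by an arbitrary level $\beta\in(0,1]$. In Steps 1--4, $w$ is any positive function on $\cC$ with $n\sum_cw(c)\nu(c)=1$, so that $\wm\geq1/n$. In those steps, coverage is measured under the distribution $Q_w$ that has cell probabilities $nw(c)\nu(c)$ and within-cell laws $\Pi_c$.

\paragraph{Step 1: lifting to a matching.}
Let $\Omega=[n]^d$. For each $j$, assign a level in $[K_j]$ to each element of $[n]$, using level $k$ exactly $n_{jk}$ times. This assigns a cell to each point of $\Omega$, so $g$ and $w$ become functions on $\Omega$. Every sequence of cells with the prescribed group sizes comes from exactly $\prod_{j,k}n_{jk}!$ matchings. We may therefore take the calibration cells to be the cells of the weighted matching $(\xi_1,\dots,\xi_n)$.

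Let $F$ be the distribution function of the score under $Q_w$. Independently for each $i$, draw $U_i$ uniformly from $[F(s_i-),F(s_i)]$. Then $s_i=F^{-1}(U_i)$ almost surely, and the same transformation applied to a draw from $Q_w$ gives a uniform variable on $[0,1]$. Write $w_i=w(\xi_i)$, and define
\[
N_u=\sum_{i=1}^nw_i(\one\{U_i\leq u\}-\beta),\qquad \widehat u=\inf\{u:N_u\geq0\}.
\]
We have $\widehat t=F^{-1}(\widehat u)$. The conditional coverage $F(\widehat t)$ is thus at least $\widehat u$, with equality if $F$ is continuous. We will prove
\begin{equation}\label{eq:goal}
|\EE\widehat u-\beta|\leq C\kappa\wm,\qquad \PP\{\pm(\widehat u-\beta)>t\}\leq e^{-t^2/(Cn\wm^2)}.
\end{equation}

For $u\in[0,1]$ and $z\in\mathbb{C}$ with $|z|\leq1/(C\wm)$, let
\[
h(x)=\log\EE\big[e^{zw_1(\one\{U_1\leq u\}-\beta)}\,\big|\,\xi_1=x\big].
\]
Then $\|h\|_\infty\leq2|z|\wm$, so Theorem~\ref{thm:zeros} applies, and $\EE e^{zN_u}=e^{L(\Omega)}$. On this disc $L(\Omega)$ is analytic in $z$ and bounded by $Cn$. Since $\EE N_u=u-\beta$, Cauchy's estimates give
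\[
\log\EE e^{zN_u}\leq z(u-\beta)+C'n\wm^2z^2
\]
for real $z$ in the disc of half the radius, where $C'$ depends only on $B$. Apply Chernoff's bound with $u=\beta\mp t$ and $z=\pm t/(2C'n\wm^2)$. If $C'$ is taken large enough, this $z$ is allowed for $t\leq1$, because $n\wm\geq1$. If $u\notin[0,1]$ there is nothing to prove. This gives the second part of~\eqref{eq:goal}. For the first part we may assume that $\wm\leq1$.

\paragraph{Step 2: a counting inequality.}
Let $T=\sum_iw_i$, so that $\EE T=1$. For $r\in\mathbb{R}$, define
\[
G(r)=\int_0^1\PP\{N_u<r\}\,\mathsf{d}u,\qquad G_0(r)=\EE\min\{T,(\beta T+r)_+\}.
\]
The function $G$ is nondecreasing and $G(0)=\EE\widehat u$. The function $G_0$ is $1$-Lipschitz and $G_0(0)=\beta$.

For $l\in[n]$, put $u_l^-=(l-1)/n$ and $u_l^+=l/n$. Let $\PP_l$ be the probability measure with density $n^2w_1\one\{u_l^-<U_1\leq u_l^+\}$ with respect to $\PP$. Define
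\[
G^\pm(r)=\frac1n\sum_{l=1}^n\PP\{N_{u_l^\pm}<r\},\qquad \Gamma^\pm(r)=\frac1n\sum_{l=1}^n\PP_l\{N_{u_l^\pm}<r\}.
\]
Since $N_u$ is monotone in $u$, we have $|G^\pm-G|\leq1/n$. With $T_l=\sum_iw_i\one\{U_i\leq l/n\}$, every $b\in\mathbb{R}$ satisfies
\[
\sum_l(T_l-T_{l-1})\one\{T_l<b\}\ \leq\ \min\{T,b_+\}\ \leq\ \sum_l(T_l-T_{l-1})\one\{T_{l-1}<b\}.
\]
Take $b=\beta T+r$ and take expectations. The calibration points are exchangeable among themselves, so we obtain
\begin{equation}\label{eq:sandwich}
\Gamma^+\leq G_0\leq\Gamma^-.
\end{equation}

\paragraph{Step 3: comparing $\PP_l$ with $\PP$.}
Under $\PP_l$, given $(\xi_1,U_1)$, the remaining points form the weighted matching of $\Omega^{\xi_1}$. Therefore
\[
\mathcal{M}(z):=\frac{\EE_le^{zN_u}}{\EE e^{zN_u}}=\EE_l\exp\big\{zw_1(\one\{U_1\leq u\}-\beta)+\ell(\xi_1)\big\}.
\]
The density of $\xi_1$ under $\PP_l$ is at most $n^2\rho$, and $\|\rho\|_2\leq C$ by Lemma~\ref{lem:reg}. By the Cauchy--Schwarz inequality, for $r\geq\log n$,
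\[
(\EE_l|\ell(\xi_1)|^r)^{1/r}\leq(Cn^2)^{1/r}\|\ell\|_{2r}\leq\frac{Cr}{\log(er)}\|\ell\|_*.
\]
Combining this with monotonicity in $r$ and with $\|\ell\|_\infty\leq(d+1)\|\ell\|_*$, we find that the left side is at most $C\kappa r\|\ell\|_*$ for every $r\geq1$. Theorem~\ref{thm:zeros} gives $\|\ell\|_*\leq C|z|\wm$. Summing the exponential series, we conclude that for all $l$ and $u$,
\begin{equation}\label{eq:M}
\mathcal{M}\text{ is analytic and }|\mathcal{M}|\leq4\text{ on }\{|z|\leq1/\lambda_0\},\qquad\text{where }\lambda_0=C\kappa\wm.
\end{equation}

\paragraph{Step 4: smoothing.}
Let $V$ be an independent variable with density proportional to $(\sin(v/4)/v)^4$. It has a finite first moment, and its characteristic function vanishes outside $[-1,1]$. Let $\chi$ be a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Take $\lambda\geq4\lambda_0$.

Since $\mathcal{M}(0)=1$, Cauchy's estimates and~\eqref{eq:M} show that $\tau\mapsto(\mathcal{M}(\mathrm{i}\tau/\lambda)-1)\chi(\tau)$ and its first three derivatives are bounded by $C\lambda_0/\lambda$. This function therefore equals $\int e^{\mathrm{i}\tau v}\gamma(v)\,\mathsf{d}v$, where
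\[
\int\gamma=0,\qquad|\gamma(v)|\leq C(\lambda_0/\lambda)(1+|v|)^{-3}.
\]
Comparing characteristic functions, we get
\[
\PP_l\{N_u+\lambda V<r\}-\PP\{N_u+\lambda V<r\}=\int\gamma(v)\Big[\PP\{N_u+\lambda V<r-\lambda v\}-\PP\{N_u+\lambda V<r\}\Big]\mathsf{d}v.
\]
Write $\widetilde f(r)=\EE f(r-\lambda V)$ and $\omega=\sup_r\{G(r+\lambda)-G(r)\}$. The sign of the bracket is determined by $v$. So, after bounding $|\gamma|$ and averaging over $l$,
\[
|\widetilde\Gamma^\pm(r)-\widetilde G^\pm(r)|\leq\frac{C\lambda_0}{\lambda}\int\frac{|\widetilde G^\pm(r-\lambda v)-\widetilde G^\pm(r)|}{(1+|v|)^3}\,\mathsf{d}v\leq\frac{C\lambda_0}{\lambda}\Big(\omega+\frac1n\Big),
\]
because the numerator is at most $(1+|v|)\omega+2/n$. Together with~\eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:smooth}
\sup_r|\widetilde G(r)-\widetilde G_0(r)|\leq C(\lambda_0/\lambda)\,\omega+C/n.
\end{equation}
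The same inequality controls $\omega$. By monotonicity of $G$, for every $r$,
\[
\PP\{|V|\leq1\}\,\{G(r+\lambda)-G(r)\}\leq\widetilde G(r+2\lambda)-\widetilde G(r-\lambda)\leq3\lambda+C(\lambda_0/\lambda)\,\omega+C/n.
\]
Choose $\lambda$ to be a sufficiently large constant multiple of $\lambda_0$. Then $\omega\leq C\kappa\wm$. Finally,
\[
|G(0)-\widetilde G(0)|\leq\omega(1+\EE|V|),\qquad|G_0(0)-\widetilde G_0(0)|\leq\lambda\,\EE|V|.
\]
With~\eqref{eq:smooth}, this proves~\eqref{eq:goal}.

\paragraph{Step 5: the two choices of weights.}
For the conditional weights, $Q_w=Q$, and~\eqref{eq:goal} is the claim.

Now let $w$ be given by~\eqref{eq:weights}. The function $\widehat p(c)/\prod_j(n_{jc_j}/n)$, viewed on $\Omega$, has the form $ge^\Phi$ with $\Phi$ additive, and has average $1$ on every slice. It is therefore $\rho_*$. Thus $\nu$ and $\widehat p$ are the laws of the cell under $\rho$ and $\rho_*$. By Theorem~\ref{thm:marginal} and Pinsker's inequality,
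\[
\sum_c|nw(c)\nu(c)-q(c)|\leq n\wm\sum_c|\nu(c)-\widehat p(c)|\leq e^{C\kappa}\wm=:\Delta_0.
\]
If $\Delta_0>1/2$, the theorem is trivial after enlarging $C$. Otherwise, normalize $w$ so that $n\sum_cw(c)\nu(c)=1$. This leaves $\widehat t$ unchanged and at most doubles $\wm$, and the resulting $Q_w$ is within total variation distance $\Delta_0$ of $Q$. The claim again follows from~\eqref{eq:goal}.

\paragraph{Step 6: unobserved groups.}
If $q_+<1-\alpha$, then $\widehat t=+\infty$, and all four bounds hold. Otherwise, apply the steps above to the product set $\cC_+$, with test probabilities $q/q_+$, weights $w/q_+$ and level $\beta=(1-\alpha)/q_+$. If $\mathrm{cov}_n^+$ is the conditional coverage in that problem, then
\[
q_+\mathrm{cov}_n^+\leq\mathrm{cov}_n\leq q_+\mathrm{cov}_n^++1-q_+,
\]
and the theorem follows.
\end{proof}

\section{MWCP under covariate shift}\label{sec:iid}

\subsection{Theoretical guarantee}

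For an i.i.d.\ calibration set, we condition on the group sizes and apply Theorem~\ref{thm:main}. Let $p_{jk}$ be the probability of group $(j,k)$ under $P$.

\begin{theorem}[Coverage under a shift on overlapping groups]\label{thm:iid}
Assume~\eqref{eq:shift} and~\eqref{eq:B}, and let $n\geq3$. Suppose that the calibration points are i.i.d.\ from $P$, and that the test point is drawn independently from $Q$. For any fixed score function, MWCP satisfies
\[
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-e^{C\kappa}\,\EE[\wm].
\]
If $\min_{j,k}p_{jk}\geq8\log n/n$, then
\[
\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha-\frac{e^{Cd}}{n}\max_c\frac{q(c)}{p(c)}.
\]
If in addition the score has no atoms under $Q$, the coverage exceeds $1-\alpha$ by at most this last error term.
\end{theorem}

The proof is in Appendix~\ref{app:iid}. The lower bound on probabilities concerns the groups only. Individual cells may have probability as small as $(\log n/n)^d$, up to constants.

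\subsection{Comparison with earlier guarantees}

Return to the balanced example of Section~\ref{sec:prior}, with $K=n^a$ and $1/2<a<1$. The loss suggested by~\eqref{eq:LC} is of order $n^{-(1-a)/2}$, and GWCP on the cells returns $\mathcal{Y}$. Theorem~\ref{thm:iid} gives a loss of $O(1/n)$, and continues to do so until $K$ is of order $n/\log n$. This is the rate, and the range of $K$, that \citet[Theorem 5.1]{gwcp} obtain for disjoint groups.

\section{Discussion}\label{sec:discussion}

We have shown that the small coverage loss of GWCP does not depend on the groups being disjoint. Consider a multiplicative shift on a fixed number of attributes, with a known test table of bounded dependence. Then maximum likelihood weights lose about as much coverage as the weight of one observation, even when there are too many parameters to estimate consistently.

Several limitations remain. Our constants are not explicit, so the theorems give rates and not a numerical correction to $\alpha$. We do not claim that the factor $e^{C\kappa}$ is optimal. When $d$ is large, condition~\eqref{eq:B} with a fixed $B$ is strong, and $\wm$ can be large unless the sample margins are close to those of $q$. Finally, the method needs the whole table $q$, and not only its margins. It would be useful to know how much unlabeled test data suffices in its place, and whether~\eqref{eq:B} can be weakened to a connectivity condition that permits cells of probability zero.

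\appendix

\section{Additional proofs}\label{app:proofs}

\subsection{Preliminary lemmas}

Let $\Omega$ be a box of side $m$. Functions on $\Omega$ are restricted to smaller boxes without a change of notation. A superscript $x$ marks an object computed in the box $\Omega^x$: thus $R^x,\rho^x,\rho_*^x,\Phi^x,\ell^x$, and the uniform average $\av^x$ over $y\in\Omega^x$. We write $\Omega^{xy}=(\Omega^x)^y$.

For functions of a pair $(x,y)$, the symbols $\av$ and $\|\cdot\|_r$ refer to $x$ uniform on $\Omega$ and $y$ uniform on $\Omega^x$. In the proofs of Theorems~\ref{thm:marginal} and~\ref{thm:zeros}, the symbol $\EE$ refers to the first two points of the weighted matching, whose density with respect to this uniform pair is $\rho(x)\rho^x(y)$. The pair is exchangeable under both laws.

Write $\phi=\sum_{S\subseteq[d]}\phi_S$ for the Hoeffding (ANOVA) decomposition under the uniform law. Let $\Add\phi=\sum_{|S|\leq1}\phi_S$ be the orthogonal projection onto additive functions. It is determined by the slice averages of $\phi$, and
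\begin{equation}\label{eq:bessel}
\|\Add\phi\|_2^2=|\av\phi|^2+\sum_j\mathrm{Var}(\av[\phi\mid x_j])\leq\|\phi\|_2^2.
\end{equation}
A mean-zero function $f$ on $\Omega_j$ has average $-f(x_j)/(m-1)$ on $\Omega_j\setminus\{x_j\}$. This gives the standard formula for Latin hypercube samples,
\begin{equation}\label{eq:pair}
\av^x\phi=\sum_S\Big(\frac{-1}{m-1}\Big)^{|S|}\phi_S(x).
\end{equation}
If $x\sim x'$ differ in coordinate $j$, then
\begin{equation}\label{eq:swap}
\av^x\big[Z_{\Omega^{xy}}(f)\,\big|\,y_j=x_j'\big]\quad\text{is symmetric in $x$ and $x'$},
\end{equation}
because both $x_j$ and $x_j'$ are removed from $\Omega_j$ in either order.

If $\|\phi\|_*\leq a$, the exponential series shows that $\av e^{|\phi|}$ is bounded in terms of $a$ alone. Resampling coordinate $j$ turns a uniform point of a slice $\{x_j=b\}$ into a uniform point of $\Omega$, and changes $\phi$ by at most $a$. So, on every slice, $\phi$ has $L^r$ norm at most $(r+1)a$ and bounded exponential moments. We use these facts, with H\"older's inequality, without further comment.

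Call $\phi$ an \emph{increment} if $\phi(x)=\Psi(\Omega^x)-\Psi(\Omega)$ for some function $\Psi$ of boxes. In that case we put $\phi^x(y)=\Psi(\Omega^{xy})-\Psi(\Omega^x)$. Both $\log R$ and $\ell$ are increments. The first lemma says that an increment which is little affected by removing a point must be nearly additive.

\begin{lemma}\label{lem:incr}
Let $m\geq3$, let $\phi$ be an increment, and let $D(x,y)=\phi^x(y)-\phi(y)$. Then $D$ is symmetric, and
\[
\|\phi-\Add\phi\|_2^2\leq2\|D\|_2^2.
\]
Moreover, on each slice the standard deviation of $\phi$ is at most $2\max_x\|\phi^x\|_2$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be generated by the unordered pairs $\{x_j,y_j\}$, $j\in[d]$. The sum $\phi(x)+\phi^x(y)=\Psi(\Omega^{xy})-\Psi(\Omega)$ is $\mathcal{G}$-measurable. In particular it is symmetric, and so is $D$.

Put $\phi'=\phi-\Add\phi$ and $\Sigma=\phi'(x)+\phi'(y)$. Since $\Add\phi(x)+\Add\phi(y)$ is $\mathcal{G}$-measurable, so is $\Sigma+D$. Hence
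\[
\|D\|_2^2\geq\|\Sigma\|_2^2-\|\av[\Sigma\mid\mathcal{G}]\|_2^2.
\]
Only sets with $|S|\geq2$ occur in $\phi'$, so~\eqref{eq:pair} gives $\|\Sigma\|_2^2\geq\frac32\|\phi'\|_2^2$. In one coordinate, the map $f\mapsto\frac12\{f(x_j)+f(y_j)\}$ preserves means, and at least halves the squared norm of a mean-zero function. Taking tensor products gives $\|\av[\phi'(x)\mid\mathcal{G}]\|_2^2\leq\frac14\|\phi'\|_2^2$. So $\|\av[\Sigma\mid\mathcal{G}]\|_2^2\leq\|\phi'\|_2^2$, which proves the inequality.

For the last claim, condition on $x_j=a$, and obtain $(x',y')$ from $(x,y)$ by exchanging all coordinates other than $j$. The new pair has the same law as the old one, and
\[
\phi(x)-\phi(x')=\phi^{x'}(y')-\phi^x(y).
\]
By~\eqref{eq:pair}, applied within the slice, the second moment of the left side is at least the variance of $\phi$ on the slice. The right side has $L^2$ norm at most $2\max_x\|\phi^x\|_2$.
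\end{proof}

The next lemma is an application of the entropy method \citep[Chapter 6]{blm}.

\begin{lemma}\label{lem:conc}
Let $F$ and $\psi$ be complex valued. Suppose that $F(x)+\psi(x,x')$ is symmetric for all $x\sim x'$, and that
\[
|\psi|\leq a,\qquad\frac1m\sum_{x':\,x'\sim x}|\psi(x,x')|^2\leq a^2\quad\text{for all }x.
\]
Then $\|F-\av F\|_*$ is at most a universal constant times $a$.
\end{lemma}

\begin{proof}
We may assume that $F$ and $\psi$ are real, $a=1$ and $\av F=0$. For neighbors, $F(x)-F(x')=\psi(x',x)-\psi(x,x')$, which is at most $2$ in absolute value. Tensorization of entropy and the inequality $\mathrm{Ent}(e^f)\leq\mathrm{Cov}(f,e^f)$ give, for $\lambda>0$,
\begin{align*}
\mathrm{Ent}(e^{\lambda F})&\leq\frac{\lambda^2}{2m}\,\av\sum_{x'\sim x}\{F(x)-F(x')\}^2\max\{e^{\lambda F(x)},e^{\lambda F(x')}\}\\
&\leq\frac{2\lambda^2}{m}\,\av\sum_{x'\sim x}\psi(x,x')^2\max\{e^{\lambda F(x)},e^{\lambda F(x')}\}\ \leq\ 2\lambda^2e^{2\lambda}\,\av e^{\lambda F}.
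\end{align*}
Thus the derivative of $\lambda^{-1}\log\av e^{\lambda F}$ is at most $2e^{2\lambda}$, and $\log\av e^{\lambda F}\leq e^{3\lambda}$. The same holds for $-F$. Consequently $\av|F|^r\leq2(r/\lambda)^r\exp(e^{3\lambda})$, and we take $\lambda=\frac13\log(er)$.
\end{proof}

\begin{lemma}\label{lem:reg}
For every box, $\|\log R\|_*\leq C$ and $\|\Phi\|_*\leq C$. In particular, each fixed positive or negative moment of $R$, $\rho$ and $\rho_*$ is bounded in terms of $B$, on the box and on every slice.
\end{lemma}

\begin{proof}
We use the inequality of \citet[Theorem 1.1]{cll}: for a uniform permutation $\pi$ of $[m]$ and nonnegative functions $f_i$ on $[m]$, we have $\av\prod_if_i(\pi(i))\leq\prod_i\|f_i\|_2$. Applying it to one coordinate at a time gives $Z_\Omega(\sqrt\rho\,)\leq1$. The weighted matching has relative entropy at most $m\log B$ with respect to the uniform one. The variational formula for relative entropy then gives
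\[
\tfrac m2\,\av[\rho\log\rho]\leq m\log B+\log Z_\Omega(\sqrt\rho\,)\leq m\log B.
\]
Every slice average of $R=\rho/g$ lies in $[1/B,1]$. So the density $\sigma=R/\av R$ is at most $B\rho$, and its marginal densities $\sigma_j$ take values in $[1/B,B]$. Superadditivity of relative entropy gives $\sum_j\av[\sigma_j\log\sigma_j]\leq\av[\sigma\log\sigma]\leq C$. On $[1/B,B]$ we have $\log^2t\leq C(t\log t-t+1)$, and hence
\begin{equation}\label{eq:l2}
\sum_j\av\log^2\sigma_j\leq C.
\end{equation}

If $m=1$ then $R=1/g$. If $m\geq2$, put $F(x)=\log R(x)+\log\av^xR^x$, and put $\psi(x,x')=\log\sigma_j^x(x_j')$ for neighbors that differ in coordinate $j$. By~\eqref{eq:swap}, $F(x)+\psi(x,x')$ is symmetric. By~\eqref{eq:l2} in the box $\Omega^x$, Lemma~\ref{lem:conc} applies. Since $|F-\log R|\leq\log B$, we get $\|\log R-\av\log R\|_*\leq C$. As $\av R\in[1/B,1]$, this also forces $|\av\log R|\leq C$.

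For $\Phi$, now let $\sigma=e^\Phi/\av e^\Phi=\prod_j\sigma_j$. Again $\av e^\Phi\in[1/B,1]$ and $\sigma_j\in[1/B,B]$, and also $\rho_*\leq B\sigma$. Since $\log\sigma$ is additive,
\[
\sum_j\av[\sigma_j-1-\log\sigma_j]=-\av[\rho_*\log\sigma]\leq\av[\rho_*\log(\rho_*/\sigma)]\leq\log B.
\]
So~\eqref{eq:l2} holds here too. We conclude as before, with $F=\Phi$ and $\psi(x,x')=\log\sigma_j(x_j')$.
\end{proof}

\subsection{The law of one point}

We show that a large discrepancy between $\rho$ and $\rho_*$ would keep growing as points are removed. Tracking a bounded potential under successive conditioning is an idea borrowed from pinning arguments, as in \citet{rt}.

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
For any box, define
\[
H(\Omega)=\av[\rho\log(\rho/\rho_*)]=\av[\rho\log R]-\av\Phi,\qquad W(x,y)=\log R^x(y)-\log R(y).
\]
By Lemma~\ref{lem:reg}, $H\leq C$ and $\|W\|_2\leq C$, so we may assume that $n$ is large. We consider boxes of side $m\in[n/4,n]$. The letter $\Lambda$ stands for a quantity of the form $e^{C\kappa}$, where $C$ may change from line to line.

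If $\|F\|_*\leq C$, then $|F|\leq C\kappa$ outside a set of uniform probability $n^{-8}$. When $\kappa=d$ this follows from the bound on $\|F\|_\infty$. Otherwise it follows from Markov's inequality with $r=\log n$. Hence, for any $V\geq0$ with $\|V\|_2\leq C$,
\begin{equation}\label{eq:trunc}
\av[Ve^{|F|}]\leq\Lambda\,\av V+Cn^{-2}.
\end{equation}
The same holds for functions of the pair, if $|F|$ is at most a bounded sum of terms $|F_1(x)|$, $|F_2(y)|$ and $|F_3^x(y)|$, each with $*$-norm at most $C$.

\paragraph{Step 1: $H$ is controlled by $W$.}
Let $J=\av[(\rho-\rho_*)\log(\rho/\rho_*)]$, so that $J\geq H$. The function $\rho-\rho_*$ is orthogonal to additive functions. By Lemma~\ref{lem:incr},
\[
J=\av[(\rho-\rho_*)(\log R-\Add\log R)]\leq\sqrt2\,\|\rho-\rho_*\|_2\|W\|_2.
\]
Also $(\rho-\rho_*)^2\leq\max\{\rho,\rho_*\}(\rho-\rho_*)\log(\rho/\rho_*)$, so~\eqref{eq:trunc} gives $\|\rho-\rho_*\|_2^2\leq\Lambda J+Cn^{-2}$. Solving for $J$,
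\begin{equation}\label{eq:HW}
H(\Omega)\leq\Lambda\|W\|_2^2+Cn^{-2}.
\end{equation}

\paragraph{Step 2: removing a point increases $\av[\rho\log R]$.}
By exchangeability,
\[
\EE\,\av^x[\rho^x\log R^x]-\av[\rho\log R]=\EE W.
\]
Since $\Add\rho=1$, formula~\eqref{eq:pair} gives $\EE e^{-W}=\av[\rho(x)\rho(y)]\leq1+Cn^{-2}$. Using $W+e^{-W}-1\geq\frac12W^2e^{-|W|}$, and then~\eqref{eq:trunc} with $V=\rho(x)\rho^x(y)W^2e^{-|W|}$, we get
\begin{equation}\label{eq:EW}
\EE W\geq\tfrac12\EE[W^2e^{-|W|}]-Cn^{-2}\geq\Lambda^{-1}\|W\|_2^2-Cn^{-2}.
\end{equation}

\paragraph{Step 3: removing a point barely increases $\av\Phi$.}
Let $\phi=1-\rho_*$, so that $\Add\phi=0$. Let $\zeta(x)$ be the $L^2$ norm of the additive projection of $\phi$ in the box $\Omega^x$. If $j\notin S$, then $\av^x[\phi_S\mid y_j]$ does not depend on $y_j$. If $j\in S$, it equals $(-1/(m-1))^{|S|-1}\phi_S(y_j,x_{-j})$, and the point $(y_j,x_{-j})$ is uniform on $\Omega$. So~\eqref{eq:bessel} and~\eqref{eq:pair} give
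\[
\av\zeta^2\leq Cn^{-4}+\sum_{|S|\geq2}|S|(m-1)^{2-2|S|}\|\phi_S\|_2^2\leq Cn^{-2}.
\]
The function $v=\Phi^x-\Phi$ is additive on $\Omega^x$, and $\rho_*^x=\rho_*e^v$. Define
\[
I(x)=\av^x[(\rho_*^x-\rho_*)v]=\av^x[\phi v]\leq\zeta(x)(\av^xv^2)^{1/2}.
\]
Since $(\rho_*^x-\rho_*)v\geq\rho_*e^{-|v|}v^2$, we have $I\geq0$, and~\eqref{eq:trunc} gives $\av v^2\leq\Lambda\,\av I+Cn^{-2}$. Therefore $(\av I)^2\leq Cn^{-2}(\Lambda\,\av I+Cn^{-2})$, so $\av I\leq\Lambda n^{-2}$. One more use of~\eqref{eq:trunc} gives $\EE I\leq\Lambda n^{-2}$.

Next, using $v\leq e^v-1$,
\[
\av^xv=\av^x[\rho_*^xv]=I(x)+\av^x[\rho_*v]\leq I(x)+\av^x\phi.
\]
By~\eqref{eq:pair}, the last term has $L^2$ norm at most $Cn^{-2}$. Finally, $x\mapsto\av^x\Phi$ is additive, so $\EE\,\av^x\Phi=\av\Phi$. Altogether,
\begin{equation}\label{eq:Phi}
\EE\,\av^x\Phi^x\leq\av\Phi+\Lambda n^{-2}.
\end{equation}

\paragraph{Step 4: iteration.}
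By~\eqref{eq:EW} and~\eqref{eq:Phi},
\begin{equation}\label{eq:growth}
\EE H(\Omega^x)\geq H(\Omega)+\Lambda^{-1}\|W\|_2^2-\Lambda n^{-2}.
\end{equation}
Using~\eqref{eq:HW}, fix a value of $\Lambda$ such that $\EE H(\Omega^x)\geq(1+\Lambda^{-1})H(\Omega)-\Lambda n^{-2}$ for all the boxes considered. If $H(\Omega)>2\Lambda^2n^{-2}$, then some $x$ has $H(\Omega^x)\geq(1+\frac1{2\Lambda})H(\Omega)$. Starting from side $n$ or $n-1$, we could repeat this $\lfloor n/2\rfloor$ times. Since $\Lambda\leq n^{C/\log\log n}$, that would contradict $H\leq C$ for large $n$. So $H\leq2\Lambda^2n^{-2}$ for all boxes of side $n$ or $n-1$, which proves the theorem.

Substituting back into~\eqref{eq:growth}, we also obtain, for every box of side $n$,
\begin{equation}\label{eq:W}
\|W\|_2^2\leq e^{C\kappa}/n^2\leq C/n.
\end{equation}
We will use this in the next proof.
\end{proof}

\subsection{The zero-free region}

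As in \citet{barv}, we use induction on the side of the box and compare permanents that differ in one slice. That argument adds up the effects of the $d$ coordinates in the worst case. Lemma~\ref{lem:conc} lets us add their squares instead, which removes the dependence on $d$. A second pinning argument then removes the restriction on $B$.

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
We choose $M\geq1$, then $m_0\geq10$ and $\delta\leq M^{-2}$, and finally $\varepsilon\leq\delta$, all depending only on $B$. Until the last paragraph, the constants $C$ do not depend on these choices. We show by induction on the side $m$ that, for every box and all $\|h\|_\infty\leq\varepsilon$,
\[
\text{(a)}\quad Z_\Omega(ge^h)\neq0\ \text{ and }\ \|\ell\|_*\leq M\delta,\qquad\qquad\text{(b)}\quad\|\ell\|_2\leq\delta.
\]
The ratio $Z_\Omega(ge^h)/Z_\Omega(g)$ is within $e^{m\varepsilon}-1$ of $1$. So both claims hold for $m\leq m_0$ once $\varepsilon$ is small enough. From now on let $m>m_0$, and assume both claims for all smaller boxes.

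\paragraph{Step 1: linearizing the expansion.}
In any box that satisfies (a), equation~\eqref{eq:expand} says that $\rho e^{h+\ell}$ has average $1$ on every slice, as does $\rho$. Thus $\rho\ell$ has the same slice averages as $-\rho(e^{h+\ell}-1-\ell)$. We have $|e^{h+\ell}-1-\ell|\leq|h|+|h+\ell|^2e^{|h+\ell|}$. Hence
\begin{equation}\label{eq:lin}
\|\Add(\rho\ell)\|_2+\max_{j,a}\big|\av[\rho\ell\mid x_j=a]\big|\leq C(\varepsilon+M^2\delta^2).
\end{equation}

\paragraph{Step 2: proof of (a).}
Fix $x\in\Omega$ and a slice of $\Omega^x$. By Lemma~\ref{lem:incr} and (b), the standard deviation of $\ell^x$ on this slice is at most $2\delta$. So its mean on the slice is within $C\delta$ of its $\rho^x$-weighted mean, and the latter has modulus at most $C\delta$ by~\eqref{eq:lin}. Thus $\ell^x$ has $L^2$ norm at most $C\delta$ on every slice. On the whole of $\Omega^x$,
\[
\|\ell^x\|_3\leq\|\ell^x\|_2^{1/2}\|\ell^x\|_6^{1/2}\leq C\sqrt M\delta.
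\]
It follows that $v^x=R^x(e^{\ell^x}-1)$ has all its slice averages bounded by $C\delta$, and that $\|v^x\|_2\leq C\sqrt M\delta$.

For $x\sim x'$ differing in coordinate $j$, define
\[
\gamma(x,x')=\frac{\av^x[v^x\mid y_j=x_j']}{\av^x[R^x\mid y_j=x_j']},\qquad\bar\gamma(x)=\frac{\av^xv^x}{\av^xR^x}.
\]
The denominators lie in $[1/B,1]$, so both quantities have modulus at most $C\delta\leq1/2$, if $\delta$ is small. Divide~\eqref{eq:swap} for $f=ge^h$ by~\eqref{eq:swap} for $f=g$. This shows that $e^{L(\Omega^x)}\{1+\gamma(x,x')\}$ is symmetric in $x$ and $x'$. By continuity in $h$, so is $L(\Omega^x)+\log\{1+\gamma(x,x')\}$, with the principal logarithm. Write this as $F(x)+\psi(x,x')$, where
\[
F(x)=L(\Omega^x)+\log\{1+\bar\gamma(x)\},\qquad\psi(x,x')=\log\{1+\gamma(x,x')\}-\log\{1+\bar\gamma(x)\}.
\]
Then $|\psi|\leq C\delta$, and
\[
|\psi(x,x')|\leq C\big|\av^x[v^x\mid y_j=x_j']-\av^xv^x\big|+C\delta\,\big|\av^x[R^x\mid y_j=x_j']-\av^xR^x\big|.
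\]
By~\eqref{eq:bessel}, $\frac1m\sum_{x'\sim x}|\psi(x,x')|^2\leq CM\delta^2$. Let $\bar L$ be the uniform average of $L(\Omega^x)$ over $x$, and let $\tilde\ell(x)=L(\Omega^x)-\bar L$. Lemma~\ref{lem:conc} gives $\|\tilde\ell\|_*\leq C\sqrt M\delta$. Now~\eqref{eq:expand} yields
\[
\frac{Z_\Omega(ge^h)}{Z_\Omega(g)}=e^{\bar L}\,\av[\rho e^{h+\tilde\ell}],\qquad\big|\av[\rho e^{h+\tilde\ell}]-1\big|\leq C\sqrt M\delta\leq\tfrac12,
\]
if $\delta$ is small. So $Z_\Omega(ge^h)\neq0$, and by continuity $|L(\Omega)-\bar L|\leq C\sqrt M\delta$. We conclude that $\|\ell\|_*\leq C_1\sqrt M\delta$, for some $C_1\geq1$ depending only on $B$. The choice $M=C_1^2$ proves (a).

\paragraph{Step 3: proof of (b).}
We now have (a) for all boxes of side at most $m$. Consider any box of side between $m/2$ and $m$, and put
\[
\phi=\frac{\ell}{M\delta},\qquad D(x,y)=\phi^x(y)-\phi(y),\qquad V(\Omega)=\av[\rho|\phi|^2],\qquad\vartheta=\frac\varepsilon\delta+M\delta+m^{-1/4}.
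\]
Then $\|\phi\|_*\leq1$, $V\leq C$ and $\vartheta\leq3$. By~\eqref{eq:lin}, $\|\Add(\rho\phi)\|_2\leq C\vartheta$. Write
\[
\EE[D\mid x]=\av^x[\rho^x\phi^x]-\av^x[\rho\phi]-\av^x[(\rho^x-\rho)\phi].
\]
The first term has modulus at most $C\vartheta$, by~\eqref{eq:lin} in $\Omega^x$. The second has $L^2$ norm at most $|\av[\rho\phi]|+C/m\leq C\vartheta$, by~\eqref{eq:pair}. Since $|\rho^x-\rho|\leq(\rho^x+\rho)|W|$, the third has $L^2$ norm at most $C\|W\|_3\leq C\|W\|_2^{1/2}\leq C\vartheta$, by~\eqref{eq:W}. By symmetry, $\EE[D\mid y]$ also has $L^2$ norm at most $C\vartheta$. Consequently,
\[
\EE V(\Omega^x)=\EE|\phi(y)+D|^2\geq V(\Omega)+\EE|D|^2-C\vartheta.
\]
On the other hand, Lemma~\ref{lem:incr} gives
\[
V(\Omega)\leq\|\Add(\rho\phi)\|_2\|\phi\|_2+\|\rho\phi\|_2\|\phi-\Add\phi\|_2\leq C\vartheta+C\|D\|_2,
\]
and the Cauchy--Schwarz inequality gives
\[
\|D\|_2^4\leq\EE|D|^2\cdot\av\left[\frac{|D|^2}{\rho(x)\rho^x(y)}\right]\leq C\,\EE|D|^2.
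\]
Combining the last three displays, for some $C_2$ depending only on $B$,
\[
\EE V(\Omega^x)\geq V(\Omega)+V(\Omega)^4/C_2-C_2\vartheta.
\]

Now let $\Omega$ have side $m$, and suppose that $V(\Omega)^4>2C_2^2\vartheta$. Then we can remove $\lfloor m/2\rfloor$ points in succession, raising $V$ by at least $V(\Omega)^4/(2C_2)$ each time. Since $V\leq C$, this forces $V(\Omega)^4\leq C/m$. In either case, $V(\Omega)^4\leq C\vartheta$. By the Cauchy--Schwarz inequality, $\|\phi\|_2^4\leq V(\Omega)\,\av[|\phi|^2/\rho]\leq CV(\Omega)$. Hence $\|\phi\|_2\leq C\vartheta^{1/16}$. This is at most $1/M$ if $m_0$ is large and $\delta$ and $\varepsilon/\delta$ are small, which proves (b) and completes the induction.

\medskip
Finally, for $h\neq0$, evaluate $\ell$ at the perturbation $z\varepsilon h/\|h\|_\infty$, where $|z|\leq1$. This is an analytic function of $z$ that vanishes at $0$ and has $*$-norm at most $M\delta$. The Schwarz lemma gives $\|\ell\|_*\leq(M\delta/\varepsilon)\|h\|_\infty$. The bound on $L(\Omega)$ follows by iterating the identity $L(\Omega)=\av L(\Omega^x)-\av\ell$.
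\end{proof}

\subsection{Random group sizes}\label{app:iid}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Given the group sizes, the calibration set follows~\eqref{eq:fixed}. Averaging the bound of Theorem~\ref{thm:main} proves the first claim.

Both $p$ and, when all groups are observed, $\widehat p$ are proportional to $g$ times a product distribution. Such a distribution is within a factor $B$ of that product distribution, and the same is true of each margin. It is therefore within a factor $B^{d+1}$ of the product of its own margins.

Let $\mathcal{E}$ be the event that $n_{jk}\geq np_{jk}/4$ for all $j,k$. On $\mathcal{E}$ we have $q_+=1$ and $\widehat p\geq4^{-d}B^{-2d-2}p$, so
\[
\wm\leq\frac{4^dB^{2d+2}}{n}\max_c\frac{q(c)}{p(c)}.
\]
By Chernoff's bound, each group violates $\mathcal{E}$ with probability at most $e^{-9np_{jk}/32}\leq n^{-2}$. There are at most $dn$ groups, so $\PP\{\mathcal{E}^c\}\leq d/n$. Apply Theorem~\ref{thm:main} on $\mathcal{E}$, and bound the coverage error by $1$ on $\mathcal{E}^c$. Since $\kappa\leq d$ and $\max_cq(c)/p(c)\geq1$, the remaining claims follow.
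\end{proof}

\section{Can the guarantee be improved?}\label{app:tight}

For fixed $d$ and $B$, the order $\wm$ cannot be improved. Already for $d=1$, \citet[Proposition A.2]{gwcp} give an example in which the loss is at least $\wm/2$, and one can append attributes that have a single level. We now show that the assumption on $q$ and the choice of weights both matter.

\begin{proposition}[Dependence must be restricted]\label{prop:B}
Let $d=2$, $K_1=K_2=n\geq3$, and $n_{jk}=1$ for all $j,k$. There are distributions satisfying~\eqref{eq:B}, with $\wm=1/n$, for which the coverage of MWCP tends to
\[
\frac14+\frac{\lceil(1-\alpha)n\rceil}{2(n+1)}
\]
as $B\to\infty$. For $\alpha=0.1$ and large $n$, this is about $0.7$.
\end{proposition}

\begin{proof}
Let $q(a,b)$ be proportional to $B$ if $b\in\{a,a+1\}$ modulo $n$, and to $1$ otherwise. Its margins are uniform, so $\widehat p=q$ and all weights equal $1/n$. Let the score be uniform on $[0,1/2]$ in the cells $(a,a)$, and uniform on $[1/2,1]$ in all other cells.

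As $B\to\infty$, the test score becomes uniform on $[0,1]$. The set of calibration cells becomes either $\{(a,a)\}_{a\in[n]}$ or $\{(a,a+1)\}_{a\in[n]}$, each with probability $1/2$. With $r=\lceil(1-\alpha)n\rceil$, the expected threshold is $r/(2n+2)$ in the first case and $1/2+r/(2n+2)$ in the second. Averaging gives the claim.
\end{proof}

By \emph{classical raking} we mean giving the calibration points positive weights of the form $\prod_jb_j(c_j)$, chosen so that the weighted sample has the margins of $q$, and taking the weighted $(1-\alpha)$-quantile of the scores.

\begin{proposition}[Classical raking can undercover]\label{prop:raking}
Let $\alpha<1/6$. There is a sequence of problems with fixed group sizes, $d=2$, $B=1$ and $n\to\infty$, in which the coverage of MWCP is $1-\alpha+O(1/n)$. In these problems the classical raking weights exist with probability tending to one, and their coverage tends to $1-1.2\alpha$.
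\end{proposition}

\begin{proof}
Let $n$ be a multiple of $6$. The first attribute has $n/3$ groups of size one and $n/3$ groups of size two. The second has two groups of size $n/2$. Let $q$ be the product distribution with margins $(n_{1k}/n)_k$ and $(0.6,0.4)$. Call a cell \emph{special} if its first group has size one and $c_2=1$. The score is uniform on $[1,2]$ in special cells, and uniform on $[0,1]$ elsewhere. The MWCP weights are $1.2/n$ and $0.8/n$, so the first claim follows from Theorem~\ref{thm:main}.

Under~\eqref{eq:fixed}, the second attribute is assigned by a uniformly random balanced split. Classical raking must give total weight $n_{1k}/n$ to group $(1,k)$. Put $\tau=b_2(1)/\{b_2(1)+b_2(2)\}$. The total weight on $\{c_2=1\}$ is then affine in $\tau$, and converges in probability to $\frac16+\frac16+\frac\tau3$. The three terms come from groups of size one, from pairs with both points at level $1$, and from mixed pairs. So with probability tending to one, some $\tau$ near $0.8$ makes this total equal to $0.6$, and the weights exist.

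Every point in a special cell receives weight $1/n$. Their total weight tends to $1/6$, so the threshold tends in probability to $2-6\alpha$. The special cells have test probability $0.2$. The miscoverage therefore tends to $0.2\cdot6\alpha=1.2\alpha$.
\end{proof}

\end{document}
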